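\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\PP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\ }

\title{A Darmois--Skitovich Theorem for Two-Valued Random Coefficient Matrices and a Characterization of Rational Generating Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two linear forms in independent real random variables. The matrix of coefficients is random, independent of the variables, and takes two arbitrary values. For each value, the terms common to both forms are collected into sums according to the ratio of their coefficients. If the forms are independent then, outside one explicit exceptional case, the characteristic function of every such sum is the exponential of a polynomial times a quotient of products of linear functions, of sines, or of Weierstrass sigma functions. No moments are assumed. There is an analogous theorem for thinning. For non-negative integer-valued variables and non-negative coefficients with any finite number of values, the distributions possible for a common variable with a ratio of coefficients of its own are exactly those with a rational generating function.
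\end{abstract}

\section{Introduction}

By the Darmois--Skitovich theorem, a variable that enters two independent linear forms in independent variables is normal (see \cite{KLR}). Zinger and Linnik \cite{ZL} began the study of forms with random coefficients, and Chistyakov and G\"otze \cite{CG} treated the case in which the coefficients are independent of each other. Dependent coefficients behave differently. One toss of a coin is enough to produce non-normal solutions \cite{KLaR} and to characterize the hyperbolic secant \cite{K1}, two-point \cite{K2} and exponential \cite{KV} distributions. Klebanov \cite{K3} replaced multiplication by thinning, obtained the geometric distribution, and raised the question of other discrete distributions. Each of these results concerns one particular pair of forms. As far as we know, there has been no theorem saying what distributions can appear when the forms are arbitrary.

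Here we prove such a theorem for all coefficient matrices with two values. The variables need not be identically distributed or have moments. Outside one exceptional case, the common terms, grouped by the ratio of their coefficients, have characteristic functions of rational, trigonometric or elliptic type (Theorem \ref{main}). All three types occur, and the distributions just listed belong to the first two. Theorem \ref{thin} is the version for thinning. Theorem \ref{rat} allows any finite number of values, for non-negative coefficients and non-negative integer-valued variables. It determines exactly the distributions possible for a common variable whose ratio of coefficients is not shared, and gives a characterization of each of them.

The main tool is a theorem on three-term functional equations with any number of unknown functions. Particular equations of addition type are known to lead to the sigma function \cite{Bo,BB}. Three-term identities between products of linear polynomials are described by the multinets of Falk and Yuzvinsky \cite{FY}, whose incidence argument we use, and Pereira and Pirio \cite{PP} studied the corresponding identities on complex tori. In our problem neither analyticity nor periodicity is given. We obtain the first by integrating over a parameter, in the manner of J\'arai \cite{J}, and by Weierstrass's method of continuation through an addition theorem. We obtain the second from products of difference operators, an idea familiar from periodic decomposition theorems \cite{LR,KS}.

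\section{Main results}

In \cite{KV} the exponential distribution is characterized by the independence of $(1-p)X+\eps Y$ and $pX+(1-\eps)Y$, where $\eps$ is a Bernoulli variable with parameter $p\in(0,1)$. We let all coefficients depend on $\eps$ in an arbitrary way. Suppose that $\eps,X_1,\dots,X_n$ are independent, and put
\begin{equation}\label{forms}
L_1=\sum_{j=1}^n a_j(\eps)X_j,\qquad L_2=\sum_{j=1}^n b_j(\eps)X_j,
\end{equation}
where the numbers $a_j(k),b_j(k)$ are real. If $a_j(k)b_j(k)\ne0$, we call $b_j(k)/a_j(k)$ a \emph{slope}. Terms with the same slope affect the forms only through their sum. So for $k=0,1$ and every slope $c$ we define
\[
S_{k,c}=\sum_{j:\ b_j(k)=c\,a_j(k)}a_j(k)X_j,\qquad \varphi_{k,c}(x)=\E e^{\ii xS_{k,c}} .
\]
Constants are counted as normal variables.

For a discrete subgroup $\Lambda$ of $\C$, let
\[
\sigma_\Lambda(x)=x\prod_{\lambda\in\Lambda\setminus\{0\}}\Bigl(1-\frac x\lambda\Bigr)\exp\Bigl(\frac x\lambda+\frac{x^2}{2\lambda^2}\Bigr).
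\]
This is an entire function of order at most $2$. It equals $x$ if $\Lambda=\{0\}$. If $\Lambda=\lambda\Z$, it is $\sin(\pi x/\lambda)$ times the exponential of a quadratic polynomial. If $\Lambda$ has rank two, it is the Weierstrass sigma function. Denote by $\W(\Lambda)$ the class of finite products
\[
e^{Q(x)}\prod_l\sigma_\Lambda(\kappa_lx+\zeta_l)^{m_l},\qquad \kappa_l\in\R\setminus\{0\},\quad \zeta_l\in\C,\quad m_l\in\Z,
\]
where $Q$ is a polynomial.

\begin{thm}\label{main}
Let $\eps$ be a Bernoulli variable with parameter $p\in(0,1)$. If the forms \eqref{forms} are independent, then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a slope $c_0$ such that all $S_{k,c}$ with $c\neq c_0$ are normal, and $S_{\eps,c_0}+N_\eps$ is normal for some normal variables $N_0,N_1$ independent of $(\eps,X_1,\dots,X_n)$.
\item[(ii)] There is a discrete subgroup $\Lambda\subset\C$ such that all the functions $\varphi_{k,c}$ belong to $\W(\Lambda)$.
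\end{enumerate}
\end{thm}

\begin{proof}
We reduce the statement to Theorem \ref{fe} below. Two classical facts are used (see \cite{Lu}). A characteristic function which is analytic at zero is analytic in a strip around the real axis. By Marcinkiewicz's theorem, if it is the exponential of a polynomial near zero, then it is normal.

We may assume there is at least one slope. For $(s,t)$ near the origin put
\[
U(s,t)=\frac{p\,\E(e^{\ii sL_1+\ii tL_2}\mid\eps=1)}{\E e^{\ii sL_1}\,\E e^{\ii tL_2}}=f_1(s)f_2(t)\prod_c\varphi_{1,c}(s+ct).
\]
Here $f_1,f_2$ are continuous and do not vanish. Define $V$ in the same way from $1-p$ and $\eps=0$. Independence gives $U+V=1$, so Theorem \ref{fe} applies with the linear functions $s$, $t$ and $s+ct$. Its second alternative gives (ii) near zero, and hence on the whole line.

Under the first alternative, $U$ and $V$ depend on only one of these linear functions. The logarithms of the factors belonging to the others are then polynomials near zero; this standard lemma is proved again at the start of Step 1 below. So the corresponding $S_{k,c}$ are normal. If the distinguished function is $s$ or $t$, we have (ii). If it is $x=s+c_0t$, then
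\[
U=p\,\varphi_{1,c_0}(x)e^{Q_1(x)},\qquad V=(1-p)\varphi_{0,c_0}(x)e^{Q_0(x)},
\]
with polynomials $Q_k$ vanishing at zero. The mixed derivative $\partial_s\partial_tQ_k(s+c_0t)$ comes from normal factors only, so it is constant. Since also $Q_k(-x)=\overline{Q_k(x)}$, the function $e^{Q_k(x)-Mx^2}$ is, for large $M$, the characteristic function of a normal variable $N_k$. The characteristic function of $S_{\eps,c_0}+N_\eps$ equals $(U+V)e^{-Mx^2}=e^{-Mx^2}$ near zero. This is (i).
\end{proof}

\begin{thm}\label{fe}
Let $\ell_1,\dots,\ell_d$, $d\ge3$, be pairwise non-proportional real linear functions on $\R^2$. Let $f_j,g_j$ be continuous non-vanishing complex functions on a neighborhood of $0\in\R$. Suppose that near the origin
\begin{equation}\label{three}
U+V=1,\qquad\text{where}\quad U=\prod_{j=1}^df_j(\ell_j),\quad V=\prod_{j=1}^dg_j(\ell_j).
\end{equation}
Then either $U$ is a function of a single $\ell_i$ near the origin, or there is a discrete subgroup $\Lambda\subset\C$ such that all $f_j,g_j$ coincide near zero with functions from $\W(\Lambda)$.
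\end{thm}

\begin{proof}
Assume that the first alternative fails. In Steps 1--4 we show that the functions are meromorphic, and in Steps 5--8 we find their form.

After rescaling, $\ell_j(z)=\langle e_j,z\rangle$ with unit vectors $e_j$. We extend $\ell_j$ linearly to $\C^2$. Let $n_j$ be a unit vector orthogonal to $e_j$, and let $\partial_j$ be the derivative along $n_j$. When an index $i$ is fixed, $(x,y)$ denotes the point $xe_i+yn_i$. Then $\ell_i=x$, and each $\ell_j$ with $j\ne i$ is a non-zero multiple of $y+\tau_jx$, where the real numbers $\tau_j$ are distinct. Choose $\delta\in(0,1/2]$ with $|\langle e_i,e_j\rangle|\le1-2\delta$ for all $i\ne j$. For real or complex $x,y$ we have
\begin{equation}\label{geom}
|x|\le(1+\delta)\rho,\quad |y|\le\delta\rho\quad\Longrightarrow\quad|\ell_j(x,y)|<\rho\quad(j\ne i).
\end{equation}

Let $\Pi_\rho\subset\R^2$ be the polygon on which $|\ell_j|\le\rho$ for all $j$. For small $R$ we can write $f_j=e^{u_j}$ and $g_j=e^{v_j}$ on $[-R,R]$, with $u_j,v_j$ continuous, and put \eqref{three} in the form
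\[
v=\Phi(u)\ \text{ on }\Pi_R,\qquad u=\sum_ju_j(\ell_j),\quad v=\sum_jv_j(\ell_j).
\]
Here $\Phi(\xi)=\log(1-e^\xi)$ is holomorphic in a disc containing $u(\Pi_R)$. Note that $\Phi'(u)=-U/(1-U)$ and $\Phi''\neq0$. Choose $R_0\le R/4$ with $|\tau_j|R_0<R/2$ for all $i$ and $j$. Choose $r$ so that $\Pi_r$ lies in the disc $|z|<R_0$.

\step{Step 1. For each $i$ and each interval $J$ of positive length, $U$ is constant on only finitely many of the segments $\{x\}\times J$ contained in $\Pi_r$.}
Suppose not. Let $x_*$ be an accumulation point of the abscissae, let $y_*$ be interior to $J$, and put $z_*=(x_*,y_*)$. Convolve $u$ in $y$ with a narrow smooth kernel and differentiate in $y$. Near $z_*$ we get a smooth function $\sum_{j\ne i}w_j(y+\tau_jx)$ that vanishes on the segments. All its derivatives therefore vanish for $x=x_*$. In particular,
\[
\sum_{j\ne i}\tau_j^m\,w_j^{(d-2)}(y+\tau_jx_*)=0,\qquad m=0,\dots,d-2 .
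\]
This is a Vandermonde system, so the derivatives $w_j^{(d-2)}$ vanish. Shrinking the kernel, we see that for $j\ne i$ the function $u_j$ equals a polynomial $p_j$ near $\ell_j(z_*)$. The polynomial $\sum_{j\ne i}p_j(\ell_j)$ is constant on infinitely many lines $x=\mathrm{const}$, so it depends on $x$ only. Subtract $p_j$ from $u_j$, add this sum to $u_i$, and do the same for $v$. This does not change $U$ or $V$, and now $u_j,v_j$ are constant near $\ell_j(z_*)$ for $j\ne i$. Let $I_j$ be the maximal open interval in $(-R,R)$ around $\ell_j(z_*)$ on which both are constant.

We may assume that $U$ is not constant near $z_*$. Indeed, if it is, then $I_i$ is defined too, and $U$ is constant on the open polygon $\{\ell_j\in I_j\text{ for all }j\}$. This polygon does not contain the origin, so an interior point of one of its edges lies in the disc $|z|<R_0$. Take this point as $z_*$ and the index of the edge as $i$. By the maximality of $I_i$, the function $U$ is not constant near the new point.

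Take a small open interval $I\subset(-R_0,R_0)$ around $x_*$, and let
\[
\Omega=\{x\in I,\ \ell_j\in I_j\text{ for }j\ne i\}\supset I\times\{y_*\}.
\]
On $\Omega$ the function $U$ depends on $x$ only and is not constant. The upper boundary of $\Omega$ has finitely many edges. So one of them has two interior points, with abscissae $x_1,x_2$, at which $U$ takes different values $U_1,U_2$. This edge lies on a line $\ell_j=\xi$, where $\xi$ is an endpoint of $I_j$.

Suppose $|\xi|<R$. For $\xi'$ near $\xi$, write \eqref{three} at the points of the line $\ell_j=\xi'$ with abscissae $x_1,x_2$. We get two linear equations for $f_j(\xi')$ and $g_j(\xi')$. Their coefficients do not depend on $\xi'$, and their determinant is a non-zero multiple of $U_1-U_2$. Hence $f_j,g_j$ are constant near $\xi$, against the maximality of $I_j$.

So $|\xi|=R$, and $\overline\Omega$ contains a point with $y\ge3R/4$. In the same way it contains a point with $y\le-3R/4$. By the choice of $R_0$, each $\ell_j$ with $j\ne i$ has opposite signs at these two points. Thus $0\in I_j$ for all $j\ne i$, and $U$ is a function of $\ell_i$ near the origin. This contradicts our assumption.

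\step{Step 2. All $u_j(\ell_j)$ are smooth on some non-empty open subset of $\Pi_r$.}
Let $Z_i$ be the set of $x\in[-r,r]$ for which $U(x,\cdot)$ is constant on $[-\delta r,\delta r]$. It is finite by Step 1 and \eqref{geom}. Put $K_j=\{x\in[-r,r]:\operatorname{dist}(x,Z_j)\ge\eta\}$. We claim that for small $\eta>0$, every $i$ and every $x\in[-r,r]\setminus Z_i$ there are $y_1,y_2\in[-\delta r,\delta r]$ with
\begin{equation}\label{two}
U(x,y_1)\ne U(x,y_2),\qquad \ell_j(x,y_1),\ \ell_j(x,y_2)\in\operatorname{int}K_j\quad(j\ne i).
\end{equation}
By compactness it is enough to find $\eta$ for $x$ near a given $x_0\in[-r,r]$. All but finitely many $y$ satisfy $\ell_j(x_0,y)\notin Z_j$ for every $j\ne i$. If $x_0\notin Z_i$, two such $y$ give different values of $U$, and they serve for all nearby $x$. If $x_0\in Z_i$, take a closed interval $J$ of such $y$. By Step 1, $U(x,\cdot)$ is not constant on $J$ for $x\ne x_0$ near $x_0$. The claim follows. We also take $\eta$ so small that $K_1$ has interior points.

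Fix $x_0\in K_i$ and the corresponding $y_1,y_2$. Let $\chi$ be the difference of two narrow smooth bumps of integral one, placed at $y_1$ and $y_2$. Then $\int\chi\,dy=0$, while $\int\Phi'(u(x,y))\chi(y)\,dy$ stays away from zero for $x$ near $x_0$. For these $x$ and for $y\in\operatorname{supp}\chi$, the points $\ell_j(x,y)$, $j\ne i$, stay in compact subsets of $\operatorname{int}K_j$. Put
\[
\omega(h)=h+\max_j\sup\{|u_j(x+k)-u_j(x)|:\ x\in K_j,\ |k|\le h\}.
\]
Let $\Delta$ be the forward difference in $x$ with step $k$, where $|k|\le h$. For $x\in K_i$ near $x_0$ and $y\in\operatorname{supp}\chi$, Taylor's formula gives
\[
\Delta^2v=\Phi'(u)\Delta^2u+O(\omega(2h)^2).
\]
Multiply by $\chi(y)$ and integrate. The term with $v_i$ disappears. On the terms with $j\ne i$ the operator $\Delta$ acts as a difference in $y$ with step $\tau_jk$, so it can be moved to the other factor of the integrand. For $v_j$ we move both differences to $\chi$ and get $O(h^2)$. For $u_j$ we move one difference to $\Phi'(u)\chi$, whose increment is $O(\omega(h))$, and get $O(\omega(h)^2)$. What remains is
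\begin{equation}\label{second}
|\Delta^2u_i(x)|\le C\omega(2h)^2 .
\end{equation}
By compactness this holds for all $i$, all $x\in K_i$ and all small $h$. Since $2\Delta u_i(x)=u_i(x+2k)-u_i(x)-\Delta^2u_i(x)$, we obtain
\[
\omega(h)\le\tfrac12\,\omega(2h)\bigl(1+C\omega(2h)\bigr).
\]
As $\omega(h)\to0$, the sequence $\omega(2^{-m})$ decays geometrically. Hence $\prod_m(1+C\omega(2^{-m}))$ converges, and the same inequality gives $\omega(h)=O(h)$. By \eqref{second}, $u_i$ has a bounded second distributional derivative on $\operatorname{int}K_i$. So it is $C^1$ there.

Suppose that $u_j\in C^m(\operatorname{int}K_j)$ for all $j$, with $m\ge1$. Near $(x_0,u_i(x_0))$ consider
\[
\Psi(x,\xi)=\int\Bigl[\Phi\Bigl(\xi+\sum_{j\ne i}u_j(\ell_j)\Bigr)-\sum_{j\ne i}v_j(\ell_j)\Bigr]\chi(y)\,dy .
\]
The integrals of the $v_j$ are smooth. After $m$ differentiations of the rest in $x$, every term of the integrand is either $C^1$, or a $C^1$ function times $u_j^{(m)}(\ell_j)$. Taking $\ell_j$ as the variable of integration shows that the integral of the latter term is also $C^1$. So $\Psi$ is $C^{m+1}$, and it is holomorphic in $\xi$. We have $\Psi(x,u_i(x))=0$ and $\partial_\xi\Psi\ne0$. By the implicit function theorem, $u_i$ is $C^{m+1}$ near $x_0$.

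Thus every $u_j$ is smooth on $\operatorname{int}K_j$. The open set $\{\ell_j\in\operatorname{int}K_j\text{ for all }j\}$ is not empty, by \eqref{two}.

\step{Step 3. Analyticity near one point.}
By Step 1, no $\partial_iu$ vanishes on an open part of this set. So the set contains a point $z_0$ at which all $\partial_iu$ are non-zero. The operator $\partial_1\cdots\partial_d$ annihilates $u$ and $v$. Applying it to $v=\Phi(u)$ we get
\[
\Phi''(u)\sum_i\gamma_i\,\partial_iu\cdot u_i^{(d-1)}(\ell_i)=F,\qquad\gamma_i=\prod_{j\ne i}\ell_i(n_j)\ne0,
\]
where $F$ is a holomorphic function of the values $u_j^{(k)}(\ell_j)$ with $k\le d-2$. Differentiate $d-1$ more times along an arbitrary vector $e$. The terms of highest order are
\[
\Phi''(u)\sum_i\gamma_i\,\partial_iu\cdot u_i^{(2d-2)}(\ell_i)\,\ell_i(e)^{d-1}.
\]
The $d$ polynomials $\ell_i^{d-1}$ are linearly independent. Hence near $z_0$ each $u_i^{(2d-2)}(\ell_i)$ is a holomorphic function of the values $u_j^{(k)}(\ell_j)$ with $k\le2d-3$. On a line through $z_0$ on which no $\ell_j$ is constant, this is an analytic system of ordinary differential equations. So $u_j$ is analytic near $\ell_j(z_0)$. So is $v_j$, because $\gamma_jv_j^{(d-1)}(\ell_j)=\bigl(\prod_{k\ne j}\partial_k\bigr)\Phi(u)$ in the sense of distributions.

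\step{Step 4. Meromorphic continuation.}
In this step we move the origin to $z_0$. Suppose that the germs of all $f_j,g_j$ extend meromorphically to the disc $|x|<\rho$. Fix $i$ and write \eqref{three} as
\[
f_i(x)A(x,y)+g_i(x)B(x,y)=1 .
\]
By \eqref{geom}, $A$ and $B$ are meromorphic for $|x|<(1+\delta)\rho$, $|y|<\delta\rho$. The function $W=AB_y-A_yB$ does not vanish at the origin, since $f_ig_iW=-U_y$ there. The equation and its derivative in $y$ give
\begin{equation}\label{cont}
f_i(x)=\frac{B_y(x,0)}{W(x,0)},\qquad g_i(x)=-\frac{A_y(x,0)}{W(x,0)} .
\end{equation}
These formulas extend $f_i,g_i$ to $|x|<(1+\delta)\rho$. By induction all the germs extend to $\C$.

Suppose that the extensions agree with the given functions on $(-\rho,\rho)$ and that $(1+\delta)\rho\le3R/4$. For real $|x|<(1+\delta)\rho$ we can then differentiate the given equation in $y$. So the given $f_i,g_i$ satisfy \eqref{cont} outside the zeros of $W(x,0)$, and by continuity they agree with the extensions on the larger interval. After finitely many steps we have $\rho>R/4$, which covers a neighborhood of the old origin.

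From now on $f_j,g_j$ are meromorphic on $\C$, equation \eqref{three} holds on $\C^2$, and no $\partial_iU$ vanishes identically.

\step{Step 5. Three families of lines.}
At a generic point of a complex line $\ell_j=a$, the factors with other indices are finite and non-zero. Hence $f_j$ and $g_j$ have the same poles, with multiplicities, and no common zeros. Clearing denominators, we get
\[
F_0+F_1+F_2=0,\qquad F_\alpha=\prod_jF_{\alpha j}(\ell_j),\qquad f_j=\pm\frac{F_{0j}}{F_{2j}},\quad g_j=\pm\frac{F_{1j}}{F_{2j}},
\]
with entire functions $F_{\alpha j}$. Let $m_{\alpha j}(a)$ be the order of the zero of $F_{\alpha j}$ at $a$, and let $A_{\alpha j}$ be the zero set. The sets $A_{0j},A_{1j},A_{2j}$ are pairwise disjoint. For $a\in A_{\alpha j}$ we say that the line $\ell_j=a$ has \emph{color} $\alpha$ and \emph{direction} $j$. We need four facts.

(a) \emph{If two lines of different colors meet, a line of the third color and of a third direction passes through their common point.} Indeed, if two of the $F_\alpha$ vanish at a point, so does the third, and a line has only one color.

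(b) \emph{If $\alpha,\beta,\gamma$ are the three colors and $\ell_i(z)\in A_{\alpha i}$, then}
\begin{equation}\label{balance}
\sum_{j\ne i}(m_{\beta j}-m_{\gamma j})(\ell_j(z))=0 .
\end{equation}
Indeed, $F_\beta=-F_\gamma$ on the line of direction $i$ through $z$, and we compare the orders of the two sides at $z$.

(c) \emph{Some two lines of different colors meet.} Suppose not. If at least two colors occur, all colored lines are parallel. Otherwise two of the functions, say $F_1$ and $F_2$, have no zeros. Then $F_0=F_2(e^H-1)$, where $H$ is entire and not constant. By Picard's theorem $H$ takes at least two values from $2\pi\ii\Z$. The level sets of the values in $2\pi\ii\Z$ are pairwise disjoint, and each is a union of colored lines. So again all colored lines are parallel. In both cases, if $i$ is their direction, $U$ omits $0,1,\infty$ on every other line of this direction. By Picard's theorem $\partial_iU\equiv0$, which is false.

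By (a) and (c) there are three lines with different colors and different directions. So every colored line meets a line of another color.

(d) \emph{All $m_{\alpha j}$ are bounded.} Consider a point at which the three colors meet. The lowest homogeneous parts of $F_0,F_1,F_2$ at this point are non-constant, pairwise coprime products of the $\ell_j$. Those of least degree add up to zero, so all three have the same degree $m$. The Mason--Stothers theorem \cite[Ch.~IV]{La} says that if three coprime non-constant polynomials in one variable add up to zero, their degrees are less than the number of distinct roots of their product. Restricting to a generic line we get $m<d$.

\step{Step 6. Difference equations for the multiplicities.}
Write $T_\lambda\mu(x)=\mu(x+\lambda)$. For $E\subset\C$, let $G(E)$ be the group generated by $E-E$. Let $\mathfrak p$ be an ultrafilter on $\C$ that contains one of the sets $A_{\alpha i}$. Let $\mathcal E$ be a family of non-empty finite sets such that every member of $\mathfrak p$ has a subset from $\mathcal E$. We prove the following statement.

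\emph{For each $j$, at least two of the three functions $\mu=m_{0j}-m_{1j}$, $m_{0j}-m_{2j}$, $m_{1j}-m_{2j}$ satisfy an equation of the form}
\begin{equation}\label{ann}
\prod_{l=1}^{d-2}(1-T_{\lambda_l})\,\mu=0\qquad\text{\emph{for all} }\lambda_l\in\kappa_lG(E_l).
\end{equation}
\emph{Here $E_l\in\mathcal E$, and the $\kappa_l$ are non-zero real numbers that do not depend on $\mathcal E$.}

Call a set $A$ \emph{$m$-rich} if there are $b\in\C$ and non-zero real $t_1,\dots,t_m$ such that
\[
\text{for $\mathfrak p$-almost all }x_1,\ \dots,\ \text{for $\mathfrak p$-almost all }x_m:\qquad b+\sum_lt_lx_l\in A .
\]
The iterated quantifier defines an ultrafilter on $\C^m$. Non-empty sets are $0$-rich. Fixing $x_1$ shows that an $m$-rich set is $(m-1)$-rich.

Let $A_{\alpha i}$ be $m$-rich and $A_{\beta j}$ be $m'$-rich, with $\alpha\ne\beta$ and $i\ne j$. Each $\ell_k$ with $k\ne i,j$ is a combination of $\ell_i$ and $\ell_j$ with non-zero real coefficients. By (a), for every pair of elements of the two sets, one of these combinations lies in the corresponding set $A_{\gamma k}$ of the third color. One value of $k$ serves for almost all points of $\C^{m+m'}$. So some $A_{\gamma k}$ with $k\ne i,j$ is $(m+m')$-rich.

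Now start with an $m$-rich set $A_{\alpha i}$. Combine it with a non-empty set of another color and direction to get a second $m$-rich set. Combine these two $m$-rich sets to get a $2m$-rich set. The three rich sets have different colors and different directions. The set that belongs to $\mathfrak p$ is $1$-rich. By induction there are three $(d-2)$-rich sets with different colors and different directions.

Given $j$, at least two of them have direction different from $j$. Let $A_{\alpha i}$ be one of these. Choosing the sets $E_l\in\mathcal E$ one after another, we can arrange that $b+\sum t_lx_l\in A_{\alpha i}$ for all $x_l\in E_l$. This is possible because each new set only has to lie in finitely many members of $\mathfrak p$. Label the $d-2$ variables by the indices $l\ne i,j$. Take $\xi_l\in\R^2$ with $\ell_l(\xi_l)=0$ and $\ell_i(\xi_l)=t_l$. Then \eqref{balance} holds at all points
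\[
z=be_i+yn_i+\sum_lx_l\xi_l,\qquad x_l\in E_l,\quad y\in\C .
\]
Its $l$-th term does not depend on $x_l$. Taking a difference in each variable $x_l$ leaves only the $j$-th term. Since $y$ is arbitrary, we get \eqref{ann} for $\mu=m_{\beta j}-m_{\gamma j}$, $\kappa_l=\ell_j(\xi_l)\neq 0$ and $\lambda_l\in\kappa_l(E_l-E_l)$. The periods of a function form a group, so the equation extends, one variable at a time, to $\lambda_l\in\kappa_lG(E_l)$.

\step{Step 7. The zeros and poles.}
First, every $A_{\alpha i}$ is covered by finitely many cosets of discrete subgroups of $\C$. Otherwise some ultrafilter $\mathfrak p$ contains $A_{\alpha i}$ and contains no such coset. Then $G(B)$ is non-discrete for every $B\in\mathfrak p$. So, for any $\eta>0$, we may take for $\mathcal E$ the finite sets $E$ for which $G(E)$ has a non-zero element of modulus less than $\eta$. For $j=i$ at least two of the three functions $\mu$ are non-zero. Hence one non-zero $\mu$ satisfies \eqref{ann} with arbitrarily small non-zero $\lambda_l$. After changing signs, the $\lambda_l$ lie in an open half-plane bounded by a line through zero, so no non-empty subsum vanishes. A point $a$ with $\mu(a)\ne0$ is isolated in the support of $\mu$. Evaluating \eqref{ann} at $a$ gives $\mu(a)=0$, a contradiction.

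Let $\nu\in\{0,1,2\}$ be the least number such that all $A_{\alpha i}$ are covered by finitely many cosets of discrete subgroups of rank at most $\nu$. We claim that there is a discrete group $\Lambda$ with the following property:
\begin{equation}\label{comb}
\parbox{0.82\textwidth}{\emph{the divisors of all $f_j$ and $g_j$ are finite integer combinations of indicators of cosets of groups $\kappa\Lambda$, $\kappa\in\R\setminus\{0\}$.}}
\end{equation}
For $\nu=0$ take $\Lambda=\{0\}$. For $\nu>0$ choose an ultrafilter that contains some $A_{\alpha i}$ and no coset of a discrete group of rank less than $\nu$. It contains a coset of a discrete group $\Lambda$ of rank $\nu$. Take for $\mathcal E$ the finite subsets $E$ of this coset for which $G(E)$ has rank $\nu$. Such a group $G(E)$ contains $N\Lambda$ for some integer $N\ge1$. So \eqref{ann} holds for all $\lambda_l\in\Lambda_l$, where each $\Lambda_l$ is a non-zero real multiple of $\Lambda$.

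For a bounded function $\psi$ on $\C$, let $M_l\psi(x)$ be the average of $\psi(x+\lambda)$ over $\lambda\in\Lambda_l$ with respect to a fixed invariant mean on $\Lambda_l$. By (d) we can average \eqref{ann} in each variable, which gives $(1-M_1)\cdots(1-M_{d-2})\mu=0$. Therefore
\begin{equation}\label{tele}
\mu=\sum_lM_l(1-M_{l+1})\cdots(1-M_{d-2})\mu .
\end{equation}
Suppose $\psi$ is supported on finitely many cosets $b+\Lambda'$ of discrete groups of rank at most $\nu$. If $\Lambda'\cap\Lambda_l$ has rank less than $\nu$, it has infinite index in $\Lambda_l$, and the coset contributes nothing to $M_l\psi$. Otherwise $b+\Lambda'$ meets only finitely many cosets of $\Lambda_l$. Thus $M_l\psi$ is a finite linear combination of indicators of cosets of $\Lambda_l$, and $(1-M_l)\psi$ is a function of the same kind as $\psi$. By \eqref{tele}, $\mu$ is a finite linear combination of indicators of cosets of the groups $\Lambda_l$.

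Call two of these groups commensurable if their intersection has rank $\nu$. Replace commensurable groups by a common subgroup of the form $\kappa\Lambda$, split the cosets, and collect equal terms. Two distinct cosets are now disjoint or meet in a coset of smaller rank. So each coset has a point outside all the others. Its coefficient is then a value of $\mu$, and is an integer. The same conclusion holds for the third function $\mu$, which is a sum or difference of the other two. This proves \eqref{comb}.

\step{Step 8. The exponential factors.}
The function $\sigma_\Lambda((x-b)/\kappa)$ has simple zeros exactly on $b+\kappa\Lambda$. By \eqref{comb}, $f_j$ is a product of integer powers of such functions times $e^{Q_j}$, with $Q_j$ entire. Restrict $U$ to a complex line on which no $\ell_j$ is constant. It takes the values $0,1,\infty$ only $O(\rho^2)$ times in the disc of radius $\rho$. By Borel's theorem, a consequence of Nevanlinna's second main theorem \cite[Ch.~2]{H}, a meromorphic function with this property has order at most $2$. So $\exp\sum_jQ_j(\ell_j)$ has order at most $2$ on the line, and $\sum_jQ_j(\ell_j)$ is a polynomial of degree at most $2$ there. Its third derivatives thus vanish in a dense set of directions, and it is a polynomial on $\C^2$. Applying $\prod_{k\ne j}\partial_k$ shows that $Q_j$ is a polynomial. The same argument applies to $V$ and $g_j$.
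\end{proof}

In both cases of Theorem \ref{main} every $\varphi_{k,c}$ is meromorphic in the plane, and every variable that enters both forms for some value of $\eps$ has a finite exponential moment. The following examples show that the possibilities allowed by the theorem do occur.

\emph{The exceptional case.} Write the standard normal distribution in any way as a mixture of the distributions of $X_1$ and $X_2$, with weights $p$ and $1-p$. If $X_3$ is standard normal, the forms $\eps X_1+(1-\eps)X_2\pm X_3$ are independent.

\emph{All three ranks.} The exponential distribution corresponds to rank zero. The hyperbolic secant and two-point distributions correspond to rank one. Rank two comes from Jacobi's addition formula for theta functions. Let $0<q<1$. Give $X_1,X_2$ the probabilities $q^{x^2}/A$ on $\Z$, and $X_3,X_4$ the probabilities $q^{x^2}/B$ on $\Z+\frac12$. Take $p=A^2/(A^2+B^2)$. The two forms
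\[
\eps(X_1\pm X_2)+(1-\eps)(X_3\pm X_4)
\]
take each pair of values $(m,n)\in\Z^2$ with probability $q^{(m^2+n^2)/2}/(A^2+B^2)$, so they are independent.

\emph{Incommensurable multipliers.} Whenever a sum of two products of continuous positive definite functions of linear arguments equals a function of $s$ times a function of $t$, we get independent forms \eqref{forms} by assigning one variable to each factor. The functions $\sinh(px)/\sinh x$ and $1/\cosh x$ are positive definite, and
\begin{multline*}
\frac1{\cosh(ps-(1-p)t)}\left(\frac{\sinh(p(s+t))}{\sinh(s+t)\cosh t}+\frac{\sinh((1-p)(s+t))}{\sinh(s+t)\cosh s}\right)\\
=\frac1{\cosh s\,\cosh t}.
\end{multline*}
So the numbers $\kappa_l$ in the definition of $\W(\Lambda)$ can have irrational ratios. For $p=1/2$ this is the identity of \cite{K1}.

\emph{Four non-normal slopes.} Let $0<a<b$ and $c>1$. Put $A=\cosh a$, $B=\cosh(b-\ii t)$, $C=\cos ct$ and $D=\cos s$. Then
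\[
\frac1{B-D}\left(\Bigl(1+\frac{A+C}{B-A}\Bigr)+\frac{C+D}{A-D}\right)=\frac{A+C}{B-A}\cdot\frac1{A-D}.
\]
With $w=e^{\ii t-b}$ we have
\[
\frac1{B-\cosh\xi}=\frac{2w}{(1-we^{\xi})(1-we^{-\xi})},\qquad C+D=2\cos\frac{s+ct}2\cos\frac{s-ct}2 .
\]
Taking $\xi=a$ and $\xi=\ii s$, we see that all factors are positive definite. The slopes $\pm1$ carry geometric variables, and the slopes $\pm c$ carry two-point variables.

We turn to discrete distributions. For $0\le q<1$ put
\[
\theta(w;q)=(1-w)\prod_{m\ge1}(1-q^mw)(1-q^m/w).
\]

\begin{cor}
In case {\rm(ii)} of Theorem \ref{main}, suppose that $S_{k,c}$ is integer-valued. Then there are $q\in[0,1)$, non-zero complex numbers $C,\alpha_l$ and integers $m,m_l$ such that
\[
\E w^{S_{k,c}}=Cw^m\prod_{l=1}^N\theta(\alpha_lw;q)^{m_l},\qquad|w|=1 .
\]
\end{cor}

\begin{proof}
The divisor $D$ of $\varphi_{k,c}$ has period $2\pi$. If $D=0$, we use the empty product. Otherwise $\Lambda$ has rank one or two. As in Step 7, write $D=\sum D_l$, where $D_l\ne0$ is a finite combination of indicators of cosets of $\kappa_l\Lambda$, and these groups are pairwise incommensurable. The indicators of distinct cosets of these groups are linearly independent. So each $D_l$ has period $2\pi$, and each $\kappa_l\Lambda$ contains a non-zero integer multiple of $2\pi$. As $\Lambda\cap\R$ is cyclic, the ratios of the $\kappa_l$ are rational, and there is only one term.

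In rank one, $D$ has finitely many points modulo $2\pi$, and we take $q=0$. In rank two, the group of periods of $D$ is invariant under $x\mapsto-\bar x$, so it contains some $\ii\tau$ with $\tau>0$. We take $q=e^{-\tau}$. In both cases $D$ is the divisor of a finite product $\prod\theta(\alpha_le^{\ii x};q)^{m_l}$. The quotient of $\varphi_{k,c}$ by this product is entire, has no zeros, has finite order and has period $2\pi$. So it equals $Ce^{\ii mx}$.
\end{proof}

Next we replace multiplication by thinning, as in \cite{K3}. Let $X_j$ be non-negative and integer-valued, with generating function $\PP_j$. Let $a_j(k),b_j(k)\ge0$ and $a_j(k)+b_j(k)\le1$. Given $\eps=k$, each of the $X_j$ particles of the $j$-th group is independently counted in $K_1$ with probability $a_j(k)$, counted in $K_2$ with probability $b_j(k)$, or discarded. For a slope $c$, the generating function of its contribution to $K_1$, given $\eps=k$, is
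\[
\PP_{k,c}(w)=\prod_{j:\ b_j(k)=c\,a_j(k)}\PP_j\bigl(1-a_j(k)+a_j(k)w\bigr).
\]

\begin{thm}\label{thin}
Let $\eps$ be a Bernoulli variable with parameter $p\in(0,1)$. If $K_1$ and $K_2$ are independent, then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a slope $c_0$ such that all $\PP_{k,c}$ with $c\ne c_0$ are exponentials of polynomials, and $\PP_{0,c_0}e^{Q_0}+\PP_{1,c_0}e^{Q_1}=1$ for some polynomials $Q_0,Q_1$.
\item[(ii)] There is a discrete subgroup $\Lambda\subset\C$ such that all $\PP_{k,c}$ belong to $\W(\Lambda)$.
\end{enumerate}
\end{thm}

\begin{proof}
We have
\[
\E\bigl((1-s)^{K_1}(1-t)^{K_2}\mid\eps=k\bigr)=\prod_j\PP_j\bigl(1-a_j(k)s-b_j(k)t\bigr).
\]
This is the product of a function of $s$, a function of $t$, and $\prod_c\PP_{k,c}(1-s-ct)$. Near a point with small positive coordinates all factors are positive. Dividing the equation of independence by the two marginal generating functions gives \eqref{three} near this point. Apply Theorem \ref{fe} there. As in the proof of Theorem \ref{main}, under its first alternative all factors but one in each of $U,V$ are exponentials of polynomials, which gives (i) or (ii). The second alternative gives (ii). The resulting identities extend to $|w|<1$ by analyticity.
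\end{proof}

Finally, we return to the forms \eqref{forms} and let $\eps$ take any finite number of values, each with positive probability. We say that $X_1$ has \emph{a slope of its own} if there is a pair $(a,b)$ with $ab\ne0$ such that:
\begin{itemize}
\item $(a_1(k),b_1(k))=(a,b)$ for at least one $k$;
\item a non-zero pair $(a_j(k),b_j(k))$ is proportional to $(a,b)$ only if $j=1$ and the pair equals $(a,b)$.
\end{itemize}
The variable $X$ in the forms of \cite{KV} is an example.

\begin{thm}\label{rat}
Let $\eps$ take finitely many values, let the coefficients in \eqref{forms} be non-negative, and let $X_1,\dots,X_n$ take non-negative integer values.
\begin{enumerate}
\item[(a)] If $L_1$ and $L_2$ are independent and $X_1$ has a slope of its own, then the generating function of $X_1$ is rational.
\item[(b)] Let $\PP$ be any rational probability generating function. One can choose $n$, $\eps$, geometric variables $X_2,\dots,X_n$, and coefficients in $\{0,1\}$ giving $X_1$ a slope of its own, so that $L_1$ and $L_2$ are independent if and only if $X_1$ has the generating function $\PP$.
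\end{enumerate}
\end{thm}

\begin{proof}
We begin with (b). Write $\PP=P/Q$ with coprime real polynomials. Since $\PP$ is bounded in the unit disc, we may assume that $Q>0$ on $[0,r^{-2}]$ for some $r\in(0,1)$. After multiplying $P$ and $Q$ by a small positive constant, we also have $P<1$ on this interval. So $Q(uv)$ and $1-P(uv)$ are positive on $[0,1/r]^2$. By Bernstein's classical argument, for large $M$ both are combinations with positive coefficients of
\[
(ru)^i(1-ru)^{M-i}(rv)^j(1-rv)^{M-j},\qquad0\le i,j\le M .
\]
Indeed, the coefficients of $x^m$ in the basis $\binom Mix^i(1-x)^{M-i}$ are $\binom im/\binom Mm=(i/M)^m+O(1/M)$. So the coefficients of a fixed polynomial in the product basis are uniformly close to its values on a grid.

Put $\psi(u)=\bigl(\frac{1-r}{1-ru}\bigr)^M$ and $G(u)=\frac{(1-r)u}{1-ru}$. We obtain positive numbers $p_{1ij},p_{0ij}$ such that
\begin{align*}
Q(uv)\psi(u)\psi(v)&=\sum_{i,j}p_{1ij}G(u)^iG(v)^j,\\
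(1-P(uv))\psi(u)\psi(v)&=\sum_{i,j}p_{0ij}G(u)^iG(v)^j .
\end{align*}
They add up to one, because $P(1)=Q(1)$. Let $\eps=(\eta,I,J)$ have these probabilities. Let $Y_1,\dots,Y_M,Y_1',\dots,Y_M'$ be independent geometric variables with generating function $G$, and put
\[
L_1=\eta X_1+\sum_{m\le I}Y_m,\qquad L_2=\eta X_1+\sum_{m\le J}Y_m' .
\]
If $X_1$ has generating function $\PP_1$, the joint generating function is $h(uv)\psi(u)\psi(v)$, where $h=\PP_1Q+1-P$. The forms are independent exactly when $h(uv)=h(u)h(v)$. Since $h(0)>0$, setting $v=0$ shows that this is equivalent to $h\equiv1$, that is, to $\PP_1=\PP$.

Let us prove (a). Consider formal sums of monomials $u^xv^y$, $(x,y)\in[0,\infty)^2$, with complex coefficients and with finitely many exponents in each bounded set. They form a ring without zero divisors, as one sees by ordering the exponents first by $x+y$ and then by $x$. For a ray $\Gamma$ from the origin, let $\mathcal R(\Gamma)$ be the subring of sums with exponents on $\Gamma$. Let $\Gamma_0$ be the ray through $(a,b)$ and put $w=u^av^b$.

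In the identity $\E u^{L_1}v^{L_2}=\E u^{L_1}\,\E v^{L_2}$, collect the terms that contain $\PP_1(w)$. We get
\begin{equation}\label{AB}
\PP_1(w)A=B,\qquad A\ne0,\quad A,B\in\mathcal R_m .
\end{equation}
Here $\mathcal R_m$ is the ring generated by all finite sums and by $\mathcal R(\Gamma_1),\dots,\mathcal R(\Gamma_m)$, where $\Gamma_1,\dots,\Gamma_m$ are distinct rays different from $\Gamma_0$. We show that if $m\ge1$, one ray can be removed.

Of the two extreme rays among $\Gamma_0,\dots,\Gamma_m$, at least one is not $\Gamma_0$. Call it $\Gamma_m$. Write $A=\sum_l\alpha_lA_l$ and $B=\sum_l\alpha_lB_l$ as finite sums with $\alpha_l\in\mathcal R(\Gamma_m)$ and $A_l,B_l\in\mathcal R_{m-1}$. We may assume that the $\alpha_l$ are linearly independent over the ring of finite sums on $\Gamma_m$. To achieve this, pass to a maximal independent subfamily and multiply $A$ and $B$ by a common denominator.

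Put $H_l=\PP_1(w)A_l-B_l$, so that $\sum\alpha_lH_l=0$. Some linear function vanishes on $\Gamma_m$ and is positive on the other rays. Hence each $H_l$ has only finitely many terms on any line parallel to $\Gamma_m$. Restrict the relation $\sum\alpha_lH_l=0$ to such a line and divide by a monomial. We obtain a linear relation between the $\alpha_l$ whose coefficients are finite sums on $\Gamma_m$. These coefficients must vanish. So all $H_l$ are zero. As some $A_l$ is non-zero, \eqref{AB} holds with $m-1$ in place of $m$.

In the end we reach \eqref{AB} with finite sums $A$ and $B$. Restrict it to a coset of $\Z(a,b)$ on which $A$ has a term, and divide by a monomial. This gives $\PP_1(w)A_0(w)=B_0(w)$ with polynomials $A_0\ne0$ and $B_0$.
\end{proof}

\section{Conclusions}

The distributions found in \cite{K1,K2,KV}, and the geometric distribution of \cite{K3}, are rational and trigonometric members of one family. Apart from the exceptional case, this family, with its elliptic members, contains all solutions for two-valued coefficient matrices. In the setting of Theorem \ref{rat}, a variable with a slope of its own cannot have a Poisson distribution, or a negative binomial distribution of non-integer index, whatever finite number of values the coefficients take.

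Theorems \ref{main} and \ref{thin} give necessary conditions. We have not determined which members of $\W(\Lambda)$ occur for a given pair of matrices, or whether the number of non-normal slopes is bounded. We also leave open the case of general real variables and coefficient matrices with more than two values.

\end{document}
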